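# Exact closed-form multipliers for two-stage robust optimization: a compact reformulation and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian method for two-stage robust optimization with binary uncertainties needs a sufficiently large multiplier. The difference $u-\ell$ of an upper and a lower cost bound was first proposed for this purpose. It turned out to be insufficient, and its general replacement is exponentially large. We show that $u-\ell$ is exact for every bounded rational instance after a polynomial-time reformulation that adds only continuous variables and linear constraints. This follows from a theorem on arbitrary bounded mixed-binary linear sets, which gives each of them a compact formulation with Hoffman constant one in the binary variables. We also prove an unconditional limit. A single formulation that serves all objectives, each with its own tight upper bound, can require size or multipliers that are exponential in a power of the input length.

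## 1 Introduction

Subramanyam (2022) computes worst-case realizations in two-stage robust problems by replacing the binary uncertain parameters with continuous copies and penalizing their deviation. The method needs neither indicator constraints nor additional binary variables. Lefebvre and Subramanyam (2024) showed that the proposed multiplier $u-\ell$ can fail, because the copies may be fractional at every optimum. They recover it under total unimodularity. In general, they give an exponentially large multiplier and an ex post check that uses indicator constraints again. This leaves open whether large multipliers are inherent in a problem or only in its description.

In this paper, we answer this question. Section 2 reviews the setting and earlier work, and Section 3 states the results. Every bounded rational instance has a polynomial-size description in which the copies can be taken binary and $u-\ell$ is exact. Section 4 gives the construction, which applies to any bounded mixed-binary linear set and handles many objectives at once. Its size depends on two parameters, and Section 5 shows that both dependences are optimal up to constant factors in the exponents. Section 6 discusses practical considerations.

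## 2 Background

We consider the problem

$$\inf_{x\in\mathcal X}\sup_{\xi\in\Xi}\mathcal Q(x,\xi),\qquad \mathcal Q(x,\xi)=\min_{y\in\mathcal Y}\{c(\xi)^\top x+d(\xi)^\top y:\ Tx+Wy\ge h(\xi)\},\tag{$\mathcal P$}$$

where $\Xi\subseteq\{0,1\}^{n_p}$ and $c,d,h$ are affine. Its Lagrangian is

$$\mathcal L(x,\xi,\lambda)=\min_{y\in\mathcal Y,\ z\in[0,1]^{n_p}}\{c(\xi)^\top x+d(\xi)^\top y+\lambda\phi(z,\xi):\ Tx+Wy\ge h(z)\}.$$

Here $\phi(z,\xi)=\|z-\xi\|_1$, which is affine in $z$ on the cube. A multiplier is *exact* if $\mathcal L=\mathcal Q$.

**Example 1.** Minimize $-y_k$ over $y\in[0,1]^k$ subject to $y_1\le\xi$ and $y_{j+1}\le2y_j$. Then $u-\ell=1$, but exactness at $\xi=0$ requires $\lambda\ge2^{k-1}$.

More generally, for rational data of encoding length $L$ and $k,n\ge1$, let

$$R=\{(y,z)\in[0,1]^k\times[0,1]^n:Ay+Bz\ge b\},\qquad S=\{(y,z)\in R:z\in\{0,1\}^n\}.$$

Write $S(\xi)=\{y:(y,\xi)\in S\}$. A *formulation* of $S$ is a polytope $P$ with $S\subseteq P\subseteq R$, given as the projection of a linear system with additional continuous variables. Its *size* is the number of inequalities in that system. We measure $\operatorname{dist}$ and Lipschitz constants in the maximum norm, and set $\operatorname{dist}(y,\emptyset)=1$.

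General results on exact penalties bound the encoding length of the multiplier (Gu et al., 2020). The convex hull of $S$ admits small multipliers, but its disjunctive formulation has $2^n$ terms (Balas, 1998). For pure binary sets with small Boolean *formulas*, Hrubeš (2012) and Fiorini et al. (2021) give compact formulations with related guarantees. Feasibility of $S(\xi)$ is P-complete, so small formulas are not expected here. For circuits, Hrubeš (2020) obtains separation by a positive margin, which may be exponentially small.

## 3 Exact Multipliers After Reformulation

Let $p,G\ge1$ be integers. A *$(p,G)$-cut* is an inequality

$$f(y)\le\sum_{j=1}^n\lambda_j|z_j-\xi_j|\tag{1}$$

that is valid on $S$ and satisfies the following conditions.

1. $\xi\in\{0,1\}^n$, and $\lambda_j\ge1/p$ for all $j$.
2. $f$ is convex and $G$-Lipschitz on $[0,1]^k$.
3. $f(y)\le1$ for all $(y,z)\in R$.

The $(1,1)$-cuts include all no-good cuts. They also include the integer L-shaped cuts of Laporte and Louveaux (1993) for every linear objective, with slope equal to the range of that objective over the box.

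**Theorem 1.** *A formulation of $S$ that satisfies all $(p,G)$-cuts can be computed in time $(LG)^{O(1)}(2n)^{O(p)}$.*

Taking $f=\operatorname{dist}(\cdot,S(\xi))$ gives an error bound with Hoffman constant one, whatever the coefficients of $S$.

**Corollary 1.** *One can compute in polynomial time a formulation $P$ of $S$ such that*

$$\operatorname{dist}(y,S(\xi))\le\|z-\xi\|_1\qquad\text{for all }(y,z)\in P,\ \xi\in\{0,1\}^n.$$

The set $S=\{(0,0),(1,1)\}$ shows that the constant is best possible. We next return to problem $\mathcal P$.

**Theorem 2.** *Let $\mathcal P$ have the following properties.*

1. *$\mathcal X\subseteq\{0,1\}^{n_1}$.*
2. *$\mathcal Y$ consists of the points of a polytope in $[0,1]^{n_2}$ whose subvector $y_{\rm d}$ is binary.*
3. *Numbers $\ell<u$ are given with $\ell\le\mathcal Q$ on $\mathcal X\times\Xi$. These and all other data are rational, of total encoding length $L$.*

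*Then one can compute in time $L^{O(p)}$ an instance with the same $\mathcal X$, $\Xi$ and integer variables, whose value function $\mathcal Q^+$ and Lagrangian $\mathcal L^+$ satisfy the following on $\mathcal X\times\Xi$.*

*(a) $\mathcal Q^+=\mathcal Q$ wherever $\mathcal Q\le u$, and $\mathcal Q^+=+\infty$ elsewhere.*

*(b) If $\mathcal Q(x,\xi)\le u$ and $\lambda\ge(u-\ell)/p$, then $\mathcal L^+(x,\xi,\lambda)$ has an optimal solution with binary $z$.*

*(c) $\min\{u,\mathcal Q(x,\xi)\}\le\mathcal L^+(x,\xi,u-\ell)\le\mathcal Q^+(x,\xi)$.*

*In particular, $u-\ell$ is exact for every $x$ with worst-case cost at most $u$. If the optimal value of $\mathcal P$ is at most $u$, then it equals $\inf_x\sup_\xi\mathcal L^+(x,\xi,u-\ell)$.*

Bounded variables can be put in this form by scaling and binary expansion. Bounded indicator constraints can be linearized with any valid constant of polynomial encoding length. A continuous first-stage decision is covered once it is fixed to a rational value, as it is in the worst-case subproblem. Statement (b) is the step that failed in the original proof.

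*Proof.* Let $S$ have binary part $(z,x,y_{\rm d})$ and constraints

$$y\in\mathcal Y,\quad Tx+Wy\ge h(z),\quad c(z)^\top x+d(z)^\top y\le\ell+(u-\ell)\theta,\quad 0\le\theta\le1,$$

with the products linearized exactly. Let $P$ be given by Theorem 1 with $G=1$. The new second stage minimizes $\ell+(u-\ell)\theta$ over $P$, with $x$ fixed, $z=\xi$ and $y_{\rm d}$ binary. This gives (a).

Fix $x$, $\xi$ and $\lambda\ge(u-\ell)/p$, and let

$$\beta=\min_{\zeta\in\{0,1\}^{n_p}}\{\mathcal Q^+(x,\zeta)+\lambda\phi(\zeta,\xi)\}.$$

For every binary $\bar y_{\rm d}$, the inequality

$$\frac{\min\{u,\beta\}-\ell}{u-\ell}-\theta\le\frac{\lambda}{u-\ell}\phi(z,\xi)+\|x'-x\|_1+\|y_{\rm d}-\bar y_{\rm d}\|_1$$

in the variables $(\theta,z,x',y_{\rm d})$ is a $(p,1)$-cut. Indeed, its left side is at most one, and if the last two terms vanish, it holds on $S$ by the definition of $\beta$.

At any feasible point of the Lagrangian, choose $\bar y_{\rm d}=y_{\rm d}$. We obtain $\min\{u,\beta\}\le\mathcal L^+(x,\xi,\lambda)\le\beta$. If $\mathcal Q(x,\xi)\le u$, then $\beta\le u$, which proves (b). If $\lambda=u-\ell$, every $\zeta\ne\xi$ has value at least $u$ in the definition of $\beta$, which proves (c). ∎

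This reformulation depends on the objective. Theorem 1 also serves all objectives at once, provided their range over the box is at most $G(u-\ell)$. Our last theorem shows that such a proviso is necessary. Write $\mathcal Q_d(\xi)=\min\{d^\top y:y\in S(\xi)\}$.

**Theorem 3.** *There are sets $S$ of arbitrarily large encoding length $L$ with the following property. Suppose that $K\ge1$ and that a formulation of size $r$ satisfies*

$$d^\top y+K\,\mathcal Q_d(\xi)\,\phi(z,\xi)\ge\mathcal Q_d(\xi)\tag{2}$$

*for all $d\in\{0,1\}^k$ and all binary $\xi$ with $S(\xi)\neq\emptyset$. Then $rK\ge2^{L^{\Omega(1)}}$. Moreover, for some $G\ge2^{L^{\Omega(1)}}$, every formulation satisfying all $(1,G)$-cuts has size at least $G^{1/9}$.*

Inequality (2) says that $K(u-\ell)$ is exact for $\ell=0$ and $u=\mathcal Q_d(\xi)$. It follows from the Hamming disjunction "$z=\xi$ or $\phi(z,\xi)\ge1$", which is studied in arXiv:2612.38359. Thus no compact formulation implies all cuts from these disjunctions.

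## 4 Construction of the Formulation

We first explain the idea. A circuit can compute a well-conditioned description of $S(\xi)$ from $\xi$. In the usual linear relaxation of a circuit, however, errors can double at every gate. We therefore track whether a short hash of all earlier wires is correct. The probability of a wrong hash hardly grows, provided the linear program itself can certify that collisions are rare.

Encoding intermediate values to stop error doubling is an idea of Kalai et al. (2014), used for linear programs of quasi-polynomial size by Kalai et al. (2016). The hash below has a certificate of polynomial size.

### 4.1 Well-Conditioned Descriptions

The first lemma normalizes slacks, as in Rothvoß (2013).

**Lemma 1.** *Let $Y\subseteq[0,1]^k$ be given by $m$ rational inequalities, including the bounds, and let $\kappa=k+m$. One can compute in polynomial time a matrix $M$ and a vector $g$, with dyadic entries in $[-1,1]$, such that $\{\hat y\in[0,1]^\kappa:M\hat y=g\}$ projects onto $Y$, and*

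$$\operatorname{dist}(y,Y)\le2\kappa^3\|M\hat y-g\|_\infty$$

*for every $\hat y\in[0,1]^\kappa$ with first $k$ coordinates $y$.*

*Proof.* If $Y=\emptyset$, take $M=0$ and $g=\mathbf 1$. Otherwise, let $s_i(y)$ be the slack of row $i$ divided by its maximum over $Y$, with $s_i\equiv0$ if that maximum is zero. The average $\bar y$ of $m$ corresponding maximizers has $s_i(\bar y)\ge1/m$ whenever $s_i\not\equiv0$.

Let $\mathcal A=\{(y,s(y)):y\in\operatorname{aff}Y\}$, and let $\Pi$ be the orthogonal projector onto its normal space. Set $M=\rho\Pi$ and $g=\rho\Pi(\bar y,s(\bar y))$, where $\rho\in[1/(2\kappa),1/\kappa]$ is a common denominator divided by a power of two. Then $M\hat y=g$ defines $\mathcal A$, which proves the first assertion.

Given $\hat y$, some $(y',s(y'))\in\mathcal A$ lies within Euclidean distance $\eta=2\kappa^{3/2}\|M\hat y-g\|_\infty$ of it. Since $s(y')\ge-\eta\mathbf 1$, the point $y''=(y'+m\eta\bar y)/(1+m\eta)$ belongs to $Y$. Also, $y'-y''=m\eta(y''-\bar y)$. Hence $\|y-y''\|_\infty\le(1+m)\eta\le\kappa\eta$. ∎

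**Lemma 2.** *One can compute in polynomial time a Boolean circuit of fan-in two and an extended formulation of a polytope $P_0\subseteq[0,1]^k\times[0,1]^N$ with the following properties. The circuit has wires $v_1,\dots,v_N$ in topological order, the first $n$ being its inputs, and $v(\xi)$ denotes their values on input $\xi$.*

1. *If $(y,\xi)\in S$, then $(y,v(\xi))\in P_0$.*
2. *If $(y,v)\in P_0$, then $(y,v_1,\dots,v_n)\in R$, and $\operatorname{dist}(y,S(\xi))\le K_0\|v-v(\xi)\|_\infty$ for all binary $\xi$. Here $1\le K_0\le L^{O(1)}$.*

*Proof.* Let the circuit apply Lemma 1 to $S(\xi)$ and output the binary digits of the positive and negative parts of $M(\xi)$ and $g(\xi)$. Write $M\hat y=g$ in terms of these wires, with $\hat y\in[0,1]^\kappa$. Replace each product $v_i\hat y_j$ by a variable between $\max\{0,v_i+\hat y_j-1\}$ and $\min\{v_i,\hat y_j\}$. Add the constraints of $R$. The first property is immediate.

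Let $\eta=\|v-v(\xi)\|_\infty$. Each product variable is within $\eta$ of $v_i(\xi)\hat y_j$, and the digits of each entry have total weight at most four. Thus $\|M(\xi)\hat y-g(\xi)\|_\infty\le4(\kappa+1)\eta$, and $K_0=16\kappa^4$ suffices. ∎

### 4.2 A Hash with a Linear Certificate

Let $D$ be the least integer with

$$\delta:=3\cdot2^{-D}\le\frac1{6GK_0N}.\tag{3}$$

Take a rooted path with nodes at depths $0,\dots,D-1$, and attach below it a balanced binary tree with $N$ leaves. All depths are at most $D'=D+\lceil\log_2N\rceil$. Each node holds an element of the field $\mathbb F_5$.

For $t\le N$, initialize the first $t$ leaves to $v_1,\dots,v_t$ and all other nodes to zero. A *round* is specified by a parity and by $\alpha,\alpha'\in\mathbb F_5$. Every node whose depth has that parity adds to its content $\alpha$ times its first child and $\alpha'$ times its second child. Missing children count as zero. A *seed* $s$ is a sequence of $7D'$ rounds, and $H_{s,t}(v)\in\mathbb F_5^D$ is the final content of the path. At all times, every content is a linear form in $v$.

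A *view* is specified by a seed $s$, an index $t$, three wires, and a walk $\omega_0,\dots,\omega_{7D'}$ in the tree that starts at a leaf and may stand still. It consists of

- the three wires and the coordinates of $H_{s,t}$;
- for each $j$, the contents after $j$ rounds of the nodes within distance two of $\omega_j$.

The values of these $O(D')$ forms partition $\{0,1\}^N$ into *cells*. Over all views, there are $2^{O(D')}=(LG)^{O(1)}$ cells.

We introduce a variable $\mathsf E[1_Z]\ge0$ for each cell $Z$, and require these variables to satisfy every real linear dependence among the indicator functions $1_Z$. The dependences form the kernel of the matrix $(|Z\cap Z'|)_{Z,Z'}$. Its entries count binary solutions of $O(D')$ equations over $\mathbb F_5$, so dynamic programming computes them in time $2^{O(D')}$.

The variables now define a linear functional $\mathsf E$ on the span of the indicators. We require $\mathsf E[1]=1$. For each gate, we require that the indicator of its violation has $\mathsf E$-value zero. Note that **$\mathsf E$ is nonnegative on every nonnegative function determined by one view.**

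Fix a binary input $\zeta$ and let $v^*=v(\zeta)$. Define

$$\Delta_i=1[v_i\ne v_i^*],\qquad C_{s,t}=1[H_{s,t}(v)=H_{s,t}(v^*)],$$

$$\varepsilon=\max_i\mathsf E[\Delta_i],\qquad \pi_t=\operatorname{avg}_s\mathsf E[1-C_{s,t}].$$

**Lemma 3.** *If $i\le t$, then $\operatorname{avg}_s\mathsf E[\Delta_iC_{s,t}]\le\delta\varepsilon$.*

*Proof.* Run the rounds on $v-v^*$. When $\Delta_i=1$, we maintain a pointer to a nonzero node, starting at leaf $i$.

- If its node is not updated, the pointer moves to the parent, provided the parent exists and its new content is nonzero.
- If its node is updated to zero, the pointer moves to the first nonzero child. Such a child exists because the content changed.
- In all other cases, it stays.

Consider a uniformly random round, and first suppose the pointer is not at the root. With probability $1/2$ its node is not updated. The parent's new content is then uniform, so the pointer moves up with probability $4/5$. Otherwise, it moves down with probability at most $1/5$. Hence the expectation of $2^{\rm depth}$ is multiplied by at most $0.9$. At the root, its new expectation is at most $1.1$. In both cases,

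$$\operatorname{avg}\,2^{\text{new depth}}\le0.9\cdot2^{\text{depth}}+0.2.\tag{4}$$

Fix the first $j$ rounds and a walk $\omega_0,\dots,\omega_j$. Multiply the slack of (4) by the indicator that $\Delta_i=1$ and the pointer has followed this walk. The product is determined by one view, since each move depends only on the round and on the current contents within distance two. Its $\mathsf E$-value is therefore nonnegative.

Sum over walks and average over seeds. With $X_j=\operatorname{avg}_s\mathsf E[\Delta_i2^{\text{depth after }j\text{ rounds}}]$, we obtain $X_{j+1}\le0.9X_j+0.2\varepsilon$. Since $X_0\le2^{D'}\varepsilon$ and $0.9^7<1/2$, it follows that $X_{7D'}\le3\varepsilon$.

If $\Delta_iC_{s,t}=1$, the path is zero at the end, so the final depth is at least $D$. For each complete walk, this comparison again involves only one view. Thus $\operatorname{avg}_s\mathsf E[\Delta_iC_{s,t}]\le2^{-D}X_{7D'}\le\delta\varepsilon$. ∎

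**Lemma 4.** *We have $\varepsilon\le2\pi_n$ and $\pi_N\le(1+4N\delta)\pi_n$.*

*Proof.* If gate $t$ has inputs $i,j<t$, then

$$C_{s,t-1}-C_{s,t}\le C_{s,t-1}\Delta_t\le C_{s,t-1}(\Delta_i+\Delta_j)+1[\text{gate }t\text{ is violated}].$$

All terms are determined by $H_{s,t},v_t,v_i,v_j$, and hence by one view. Lemma 3 gives $\pi_t\le\pi_{t-1}+2\delta\varepsilon$, so $\pi_N\le\pi_n+2N\delta\varepsilon$.

Similarly, $\Delta_i\le1-C_{s,N}+\Delta_iC_{s,N}$ gives $\varepsilon\le\pi_N+\delta\varepsilon\le\pi_n+3N\delta\varepsilon$. Both claims follow from (3). ∎

### 4.3 Proof of Theorem 1

Choose a prime $q$ with $n<q\le2n$. Partition $\{0,1\}^n$ into at most $q^{4p}$ classes according to the sums $\sum_jj^i\zeta_j \bmod q$, for $0\le i<4p$. By the Vandermonde determinant, distinct members of a class differ in more than $4p$ coordinates.

For a nonempty class $\mathcal C$, define $P_{\mathcal C}$ by the constraints on $\mathsf E$, the equations $z_j=\mathsf E[v_j]$ for $j\le n$, and two conditions for each seed $s$.

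1. For $a\in\mathbb F_5^D$, let $Z_a=\{v:H_{s,N}(v)=a\}$. There are vectors $y^{s,a}$ with
$$y=\sum_ay^{s,a},\qquad (y^{s,a},\mathsf E[v1_{Z_a}])\in\mathsf E[1_{Z_a}]\cdot P_0.$$
2. The vector $\big(z,(\mathsf E[1[H_{s,n}=a]])_a\big)$ lies in the convex hull of the vectors $\big(\zeta,(1[H_{s,n}(\zeta)=a])_a\big)$ with $\zeta\in\mathcal C$.

The first condition is linear after homogenizing $P_0$. The second describes a projection of the unit flow polytope of a layered graph, whose nodes record the partial sums defining the class and the hash.

Let $P=\operatorname{conv}\bigcup_{\mathcal C}P_{\mathcal C}$, written as in Balas (1998). The construction has the stated running time, and all its variables lie in $[0,1]$. Condition 1 gives $P\subseteq R$. Taking $\mathsf E$ to be evaluation at $v(\zeta)$ shows that each $(y,\zeta)\in S$ lies in $P$.

Consider a cut (1), and denote its right side by $\psi(z)$. By convexity, it suffices to verify it at $(y,z)\in P_{\mathcal C}$. Condition 2 gives $z\in\operatorname{conv}\mathcal C$. If every member of $\mathcal C$ has Hamming distance at least $p$ from $\xi$, then $\psi(z)\ge1\ge f(y)$.

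Otherwise, choose $\zeta\in\mathcal C$ with $\phi(\zeta,\xi)<p$, and use this $\zeta$ in Section 4.2. Let $\mu=\min\{1,\psi(\zeta)\}$. Since $f\le\mu$ on $S(\zeta)$, Lemma 2 shows that every $(y',v')\in P_0$ satisfies

$$f(y')\le1\qquad\text{and}\qquad f(y')\le\mu+GK_0\|v'-v^*\|_1.$$

This also holds if $S(\zeta)$ is empty, by our convention on distances. In condition 1, apply the second bound to the term $a=H_{s,N}(v^*)$ and the first bound to the others. Convexity gives

$$f(y)\le\mu+\mathsf E[1-C_{s,N}]+GK_0\sum_i\mathsf E[\Delta_iC_{s,N}].$$

Averaging over $s$ and using Lemmas 3 and 4 and (3), we obtain

$$f(y)\le\mu+\pi_N+GK_0N\delta\varepsilon\le\mu+2\pi_n.$$

A member of $\mathcal C$ whose hash differs from that of $\zeta$ has distance more than $4p$ from $\zeta$. Condition 2 therefore gives $4p\,\pi_n\le\phi(z,\zeta)$. It remains to show that

$$\mu+\phi(z,\zeta)/(2p)\le\psi(z).$$

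Both sides are affine, so we may check this on $\mathcal C$. It holds at $\zeta$. At any other member, at distance $t>4p$ from $\zeta$, we have $\psi\ge(t-p)/p\ge1+t/(2p)$. ∎

## 5 Absence of Smaller Formulations

We use the factorization argument of Yannakakis (1991). If a formulation of size $r$ satisfies a family of linear inequalities, then the matrix of their slacks at points of $S$ is a sum of at most $r+1$ nonnegative matrices of rank one.

### 5.1 Dependence on $p$

Fix an odd $t\ge3$. Consider the matrix with entries $(a^\top\zeta-t/2)^2-1/4$, where $a,\zeta\in\{0,1\}^n$ and $\sum_j\zeta_j=t$. By Lee et al. (2015), its semidefinite rank, and hence its nonnegative rank, is at least $C_t(n/\log n)^{(t-1)/4}$ for $n\ge2t$, where $C_t>0$.

Let $S$ be defined by $\sum_jz_j=t$ and the linearized equations $y_{ij}=z_iz_j$. Then

$$\frac12-\frac1{4n^2}\Big(\sum_{i,j}a_ia_jy_{ij}-t\sum_ia_iy_{ii}+\frac{t^2-1}4\Big)\le\frac1{2t}\sum_jz_j$$

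is a $(2t,1)$-cut for each $a$. The slacks form a positive multiple of the above matrix. Size $n^{\Omega(p)}$ is therefore necessary in Theorem 1, for fixed $p$ and growing $n$.

### 5.2 A System with Only Large Certificates

The rest of this section proves Theorem 3, and auxiliary notation is local to it. We start from an infeasible system whose certificates of infeasibility need large terms. We then hide the system in exponentially many ways, one for each $\xi$. Comparing different values of $\xi$ shows that large terms in a small formulation must exhibit a violated constraint. We will see that such terms do not suffice.

Let $\nu$ be a sufficiently large integer and $\tau=\lfloor\nu^{1/6}\rfloor$. A *network* has $\nu$ wires and $\nu$ consecutive blocks. Each block is a bubble-sort arrangement of at most $\nu^2$ two-wire switches, and so can realize any permutation. Every wire segment is a variable. There are $\tau$ stages of $\nu$ networks each, and $\alpha_{t,j}$ denotes the first input of network $j$ in stage $t$. The system $\Phi$ has the following constraints.

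- $\alpha_{1,1}\ge1$.
- At each switch, the sum of the inputs is at most the sum of the outputs.
- Each network output $o$ in stage $t$ has *routing variables* $\rho_{o,1},\dots,\rho_{o,\nu}$ with
$$o\le\rho_{o,1},\qquad\rho_{o,j}\le\alpha_{t+1,j}+\rho_{o,j+1}\quad(j\le\nu).$$
Here $\rho_{o,\nu+1}=\alpha_{\tau+1,j}=0$.

Each constraint has at most four variables, and there are at most $\nu^5$ occurrences of variables in total.

For an assignment in the unit cube, each constraint is violated by at most two. Adding the constraints of stage $t$ gives $\sum_j\alpha_{t,j}\le\nu^2\sum_j\alpha_{t+1,j}+V_t$, where $V_t$ is their total violation. Consequently,

$$\text{every assignment in the unit cube has total violation at least }\nu^{-2\tau}.\tag{5}$$

We regard conjunctions of literals as functions of binary assignments. Let $\mathcal J_e$ be the cone generated by conjunctions of at most $e$ literals. A conjunction is *refuting* if it fixes all variables of some constraint to violating values. Let $\mathcal I_e$ be the linear span of the refuting conjunctions with at most $e$ literals. The next proof adapts the stagewise argument of Göös et al. (2022) for Sherali–Adams coefficients.

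**Lemma 5.** *Let $e\le\nu^{1/5}$, $F\in\mathcal I_e$ and $J\in\mathcal J_e$. If $|F-1-J|\le1/2$ everywhere, then $\max(1+J)\ge\nu^{\tau/2}$.*

*Proof.* Whenever a term of $J$ mentions some $\rho_{o,j}$, split it according to the values of $o$ and $\rho_{o,1}$. Subtract the refuting terms of $J$ from both $J$ and $F$. This only decreases $J$. All terms now have at most $E=3e$ literals, and

$$(1+J)/2\le F\le3(1+J)/2.\tag{6}$$

A *run* of a network is an assignment obtained from a binary input with first entry one, by letting each switch pass or swap its values. Fix all variables outside one network. Suppose that, in every run, the only violated constraints are of the form $o\le\rho_{o,1}$ for outputs $o$ of this network. We claim that

$$\max_{\rm runs}F\ge\frac{\nu}{2E^2}\min_{\rm runs}F.\tag{7}$$

Choose a uniform input of weight $i$ with first entry one, and let the blocks realize independent uniform permutations. Discard the terms of $F$ that vanish on all runs. Each remaining term requires some output to be one, and mentions no variable created in some block. The output of that block is a uniform vector of weight $i$, independent of all earlier variables.

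The probability of the term is thus the product of the probabilities of its earlier and later parts. Both are averages of hypergeometric probabilities. They are polynomials in $i\in\{1,\dots,\nu\}$ whose degrees sum to at most $E$. The later one is divisible by $i$, since it requires a one. Hence the expectation of $F$ is a polynomial $Q(i)$ of degree at most $E$ with $Q(0)=0$.

A polynomial with values in $[0,M]$ on $\{0,\dots,\nu\}$, and with derivative at least $\mu>0$ somewhere in $[0,\nu]$, has squared degree at least $\mu\nu/(\mu+M)$ (Nisan and Szegedy, 1994). Taking $\mu$ and $M$ to be the minimum and maximum of $F$ over runs proves (7).

Call an assignment *$t$-stopped* if

- it violates only constraints $o\le\rho_{o,1}$ of stage $t$;
- all later networks, and all routing variables from stage $t$ onward, are zero.

Apply (7) to the first network with all other variables zero. By (6), some $1$-stopped assignment has $1+J\ge\nu/(6E^2)$.

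Now take a $t$-stopped assignment with $1+J=V$ and $t<\tau$. Its satisfied terms in $J$ mention no routing variable of an output $o=1$ of stage $t$, since such terms would be refuting. By averaging, some network $j$ of stage $t+1$ is mentioned by satisfied terms of total weight at most $EV/\nu\le V/2$.

For each output $o=1$ of stage $t$, set $\rho_{o,1}=\dots=\rho_{o,j}=1$. Every run of network $j$ then gives a $(t+1)$-stopped assignment with $1+J\ge V/2$. By (6) and (7), one of them has $1+J\ge V\nu/(12E^2)$. Since $\nu/(12E^2)\ge\sqrt\nu$, induction completes the proof. ∎

### 5.3 Decomposition of Rectangles

Let $m=\nu^{100}$, and take an index set of size at most $\nu^5$. A *pointer vector* $a$ has entries $a_i=(j_i,s_i)\in\mathbb Z_m\times\{0,1\}$. A *table vector* $w$ has entries $w_i:\mathbb Z_m\to\{0,1\}$. Their *output* $v$ is given by $v_i=s_i\oplus w_i(j_i)$. For a rectangle $\mathcal A\times\mathcal B$ and uniform $(a,w)$, let

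$$q(v)=\Pr[a\in\mathcal A,\ w\in\mathcal B\mid\text{the output is }v].$$

The output is uniform, and each of $a$ and $w$ remains uniform given the output. The following lemma uses the method of Göös et al. (2016) and Kothari et al. (2017). We include a proof because we need very small errors.

**Lemma 6.** *Let $t\in\{\tau,3\tau\}$.*

*(a) There are at most $\nu^{107t}$ disjoint subrectangles of $\mathcal A\times\mathcal B$, each having a subcube as its set of outputs. They cover all its pairs with $a\notin\mathcal A_0$ and $w\notin\mathcal B_0$, for some sets $\mathcal A_0,\mathcal B_0$ of measure at most $\nu^{-50t}$.*

*(b) The function $q$ is uniformly within $3\nu^{-50t}$ of a member of $\mathcal J_{5t}$.*

*Proof.* Repeat the following while the remainder of $\mathcal A$ has measure above $(2m)^{-t/2}$. Choose a maximal index set $I$ such that some value $a_I$ has relative frequency at least $(2m)^{-|I|/2}$ in the remainder. Remove the vectors with this value as a *piece* with *core* $(I,a_I)$.

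A piece has measure at most $(2m)^{-|I|}$, so $|I|\le t$. By maximality, any value on a set $U$ disjoint from $I$ has frequency at most $(2m)^{-|U|/2}$ in the piece. Let $\mathcal A_0$ be the final remainder.

For each core, partition $\mathcal B$ according to the outputs on $I$. There are at most $\nu^{107t}$ pairs of a core and a part. Let $\mathcal B_0$ be the union of all parts of measure below $2^{-\nu}$. Its measure is at most $\nu^{107t}2^{-\nu}\le\nu^{-50t}$.

Consider a piece and one of its large parts. Let $g$ be the indicator of that part divided by its measure, and let $g_j$ be the Fourier component of $g$ of degree $j$. Hypercontractivity states that $\|g_j\|_\nu\le(\nu-1)^{j/2}\|g_j\|_2$ (O'Donnell, 2014). By Hölder's inequality,

$$\|g_j\|_2^2\le\|g\|_{\nu/(\nu-1)}\|g_j\|_\nu\le2\nu^{j/2}\|g_j\|_2.$$

For nonempty $U$ disjoint from $I$, let $b_U$ be the mean of $\chi_U(v)=(-1)^{\sum_{i\in U}v_i}$ on this subrectangle. It is an average of signed Fourier coefficients of $g$, indexed by the sets $\{(i,j_i):i\in U\}$. Each such set has probability at most $(2/m)^{|U|/2}$. By Cauchy–Schwarz,

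$$b_U^2\le(2/m)^{|U|/2}\cdot4\nu^{|U|}\le\nu^{-40|U|},\qquad\text{so}\qquad\sum_{|U|=j}|b_U|\le\nu^{-15j}.$$

The outputs outside $I$ thus have density $1+\sum_Ub_U\chi_U\ge1/2$. Merging the pieces with the same core proves (a).

The contribution of the subrectangle to $q$ is a nonnegative multiple of this density times a conjunction on $I$. Delete the terms with $|U|>4t$, which causes relative error at most $2\nu^{-60t}$. What remains of the density is

$$\Big(1-\sum_U|b_U|\Big)+\sum_U|b_U|\,(1\pm\chi_U)\in\mathcal J_{4t}.$$

The contributions sum to at most one, and the uncovered pairs contribute at most $2\nu^{-50t}$. This proves (b). ∎

### 5.4 Proof of Theorem 3

*The set $S$.* An *occurrence* is a pair $o=(C,i)$ of a constraint of $\Phi$ and one of its variables. For each occurrence, the binary vector $\xi$ encodes a shift $\sigma_o\in\mathbb Z_m$, as a unit vector, and a mask $\mu_o:\mathbb Z_m\to\{0,1\}$. There are $n\le\nu^{106}$ binary variables.

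The continuous variables include tables $w_i$ for the variables of $\Phi$ and tables $\bar w_o$ for the occurrences, with entries in $[0,1]$. Writing $t\oplus0=t$ and $t\oplus1=1-t$, we impose

$$\bar w_o(j)=w_i(j-\sigma_o)\oplus\mu_o(j).\tag{8}$$

This requires polynomially many linearized implications.

For each constraint $C$ and each choice $\bar a_C$ of pointers $(\bar j_o,\bar s_o)$ for its occurrences, there is also a variable $y_{C,\bar a_C}\in[0,1]$. It must be at least half the violation of $C$ at the values $\bar w_o(\bar j_o)\oplus\bar s_o$. The total encoding length is $L=\nu^{O(1)}$.

*The slack matrix.* A row is a pair $(\xi,a)$, where $a$ is a pointer vector for the variables of $\Phi$. It defines occurrence pointers

$$\bar j_o=j_i+\sigma_o,\qquad\bar s_o=s_i\oplus\mu_o(\bar j_o),$$

and the objective $d^\top y=\sum_Cy_{C,\bar a_C}$. On $S(\xi)$, every occurrence of variable $i$ then has the value $w_i(j_i)\oplus s_i$. By (5), $\mathcal Q_d(\xi)\ge\gamma:=\nu^{-2\tau}/2$. Together with $d^\top y\ge0$, inequality (2) implies

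$$\gamma^{-1}d^\top y-1+K\phi(z,\xi)\ge0.\tag{9}$$

For $K=1$, this is a $(1,G)$-cut with $G=\nu^{3\tau}$. Both assertions of the theorem therefore follow if (9) forces $rK>\nu^{\tau/3}$. Suppose instead that $rK\le\nu^{\tau/3}$.

A column is a pair $(\xi',w)$ with binary tables $w$. It defines a point of $S$ through (8), with each $y_{C,\bar a_C}$ set to the indicator of violation. The slacks of (9) have three properties.

1. They are at most $M=\nu^{3\tau}$.
2. If $\xi=\xi'$, the slack is $\gamma^{-1}\operatorname{viol}(v)-1$. Here $v$ is the output of $(a,w)$, and $\operatorname{viol}\in\mathcal I_4$ counts violated constraints.
3. If the output of $(\bar a,\bar w)$ satisfies every constraint, the slack is less than $Kn$.

The third case can occur when $\xi\ne\xi'$, because occurrences of the same variable may then disagree.

*Light and heavy rectangles.* Write each of the at most $r+1$ rank-one terms as a product of a row function $f$ with maximum one and a column function $g\le M$. Then

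$$fg=\int_0^1\!\!\int_0^M1[f>\alpha]\,1[g>\beta]\,d\beta\,d\alpha.$$

This expresses the slack matrix as a nonnegative combination of rectangles, of total weight at most $(r+1)M$. Call a rectangle *light* if $\alpha\beta<Kn$, and *heavy* otherwise. The light rectangles have total weight at most $(r+1)Kn(1+\ln M)$. By property 3, every pair in a heavy rectangle violates a constraint.

Draw $\xi=\xi'$ uniformly and, independently, a uniform pair $(a,w)$ with output $v$. Let $\tilde q(v)$ be the probability of landing in a given rectangle. Applying Lemma 6(b) with $t=3\tau$ for each $\xi$ shows that

$$\tilde q\text{ is within }3\nu^{-150\tau}\text{ of a member of }\mathcal J_{15\tau}.\tag{10}$$

We claim that, for a heavy rectangle, $\tilde q$ is also within $\nu^{-40\tau}$ of a member of $\mathcal I_{15\tau+4}$. Apply Lemma 6(a) with $t=\tau$ to the set of vectors $\bar a$ of its rows and the set of vectors $\bar w$ of its columns. Under our distribution, each of $\bar a$ and $\bar w$ is uniform, because of the shifts and masks. The uncovered pairs therefore contribute at most $2\nu^{-50\tau}$.

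The outputs of each subrectangle form a subcube in which no point satisfies all constraints. Different constraints have disjoint sets of occurrences, so some single constraint $C$ is violated throughout that subcube. The corresponding rows and columns of the heavy rectangle form a rectangle whose function $\tilde q$ vanishes unless $v$ violates $C$.

Multiply the approximation (10) of this function by the indicator that $C$ is violated. The error does not increase, and the product lies in $\mathcal I_{15\tau+4}$. Summing over at most $\nu^{107\tau}$ subrectangles proves the claim.

*Conclusion.* Take expectations in the rectangle decomposition. Use (10) for the light rectangles and the claim for the heavy ones. By property 2, there are $J\in\mathcal J_{15\tau}$ and $F'\in\mathcal I_{15\tau+4}$ with

$$|\gamma^{-1}\operatorname{viol}-F'-1-J|\le(r+1)M\nu^{-40\tau}\le1/2.$$

Since $15\tau+4\le\nu^{1/5}$, Lemma 5 gives $\max(1+J)\ge\nu^{\tau/2}$. But $J$ comes only from light rectangles, so

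$$1+J\le1+2(r+1)Kn(1+\ln M)\le\nu^{\tau/3+108}.$$

This is a contradiction for large $\nu$. ∎

## 6 Practical Considerations

The reformulation does not simply move a large constant from the objective into the constraints. Apply Lemma 1 to the entire extended system of Corollary 1. The result has polynomial size, coefficients in $[-1,1]$ and variables in $[0,1]$. Suppose that a point of its box satisfies the equations up to $\eta$ and has $\|z-\xi\|_\infty\le\eta$ for some binary $\xi$. Then it lies within $L^{O(1)}\eta$ of an exact solution, and Corollary 1 gives $\operatorname{dist}(y,S(\xi))\le L^{O(1)}\eta$. Thus every bounded mixed-binary linear program has a formulation, with the same binary variables, that is stable under inverse-polynomial feasibility and integrality tolerances.

The polynomials in our construction have large degree, and we make no claim of computational speedup. The results show that, for a fixed instance, an exponentially large multiplier can always be removed at polynomial cost. They also show that a compact reformulation that attains the tight bounds must in general use the objective.
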